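\documentclass[11pt,a4paper]{article}

\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\renewcommand{\labelenumi}{\textup{(\roman{enumi})}}
\newcommand{\step}[2]{\par\smallskip\noindent\textbf{(#1)\,$\Rightarrow$\,(#2).}}

\title{\textbf{Inverse Nonnegativity and Absolute Value Equations:\\
A Proof from the Triangle Inequality}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Hladík asked whether the interval matrix \([A-I,A+I]\) must be inverse
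nonnegative if, for each \(b\geq0\), the solution set of the absolute value
equation \(Ax+|x|=b\) is a single nonnegative vector. Sengar, Kumar, and
Deepmala (arXiv:2611.22598) gave an affirmative answer through linear
complementarity theory, together with equivalent spectral-radius and
\(M\)-matrix conditions. This paper gives an elementary proof of their
theorem. Hladík's question is answered in a few lines by the inequality
\(Cx\leq Ax+|x|\), which holds for every matrix \(C\) in the interval. The
other implications need only the triangle inequality and the geometric
series. The same proof covers the generalized equation \(Ax+B|x|=b\) with
\(B\geq0\), and shows that existence and uniqueness of solutions can be
dropped from the hypothesis.
\end{abstract}

\section{Introduction}\label{sec:introduction}

Let \(A\in\mathbb{R}^{n\times n}\) and \(b\in\mathbb{R}^n\). The absolute
value equation (AVE) with these data is
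\begin{equation}\label{eq:ave}
  Ax+|x|=b,
\end{equation}
where \(x\in\mathbb{R}^n\) is unknown and \(|x|=(|x_1|,\ldots,|x_n|)^T\).
Its theory, including its relation to the linear complementarity problem
(LCP), is described in \cite{MangasarianMeyer2006,HladikEtAl2026}.

Nonnegative solutions of \eqref{eq:ave} were studied by Hladík
\cite{Hladik2023}. He showed that if \([A-I,A+I]\) is inverse nonnegative,
then the solution set for each \(b\geq0\) is a single nonnegative vector
\cite[Proposition~3.7]{Hladik2023}. He asked whether the converse is true,
and proved it for intervals that contain no singular matrix
\cite[Proposition~3.10]{Hladik2023}. As reported in \cite{SKD2026}, Yadav
and Dubey \cite{YadavDubey2026} then settled the cases \(n=2\) and
\(A=A^T\).

The general case is due to Sengar, Kumar, and Deepmala
\cite[Theorem~4.1]{SKD2026}, whose theorem adds two further equivalent
conditions. Theirs is the only earlier proof known to us. It converts
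\eqref{eq:ave} into an LCP and applies Karamardian's existence theorem
\cite{Karamardian1976} to show that the LCP matrix is a \(Q\)-matrix. It
then uses the characterization of \(Q\)-matrices among \(Z\)-matrices
\cite{BermanPlemmons1994} to invert \(A-I\), and Kuttler's theorem
\cite{Kuttler1971} to pass from the endpoints to the whole interval. The
opposite implication is drawn from the unique solvability theorem of Wu and
Li \cite{WuLi2018}.

None of these results is used here. The starting point is that every
\(C\in[A-I,A+I]\) satisfies \(Cx\leq Ax+|x|\). A vector \(x\) with
\(Cx\geq0\) is therefore already a solution of \eqref{eq:ave} for some
\(b\geq0\), and the hypothesis can be applied to it directly. No solution
has to be found, which is why no existence theorem is needed.

The contributions are the following.
\begin{enumerate}
  \item[1.] All four conditions of \cite[Theorem~4.1]{SKD2026} are proved
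  equivalent by one cycle of short implications. Beyond basic linear
  algebra, the only fact quoted is the convergence of the matrix geometric
  series, and the answer to Hladík's question does not use it.

  \item[2.] The hypothesis of the converse is weakened: it suffices that
  \(Ax+|x|\geq0\) imply \(x\geq0\).

  \item[3.] The extension to generalized absolute value equations
  \cite[Theorem~7.1]{SKD2026} is obtained by the same argument.
\end{enumerate}

Section~\ref{sec:preliminaries} fixes the notation.
Section~\ref{sec:main} contains the proof for the AVE, and
Section~\ref{sec:gave} treats the generalized equation. Closing comments
are given in Section~\ref{sec:conclusion}.

\section{Preliminaries}\label{sec:preliminaries}

Inequalities and absolute values of vectors and matrices are taken entry by
entry. Thus the triangle inequality gives \(|Cv|\leq|C||v|\), also for
complex \(v\). We write \(I\) for the identity matrix and \(\rho(C)\) for
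the spectral radius of \(C\). The negative part of \(x\in\mathbb{R}^n\) is
\(x^-=\max\{-x,0\}\), so that \(|x|=x+2x^-\).

\begin{definition}
  The interval matrix \([\underline C,\overline C]\) consists of all real
  matrices \(C\) with \(\underline C\leq C\leq\overline C\). It is inverse
  nonnegative when each of its members has a nonnegative inverse.
\end{definition}

\begin{definition}\label{def:mmatrix}
  A nonsingular \(M\)-matrix is a matrix of the form \(M=sI-N\), where
  \(N\geq0\) and \(s>\rho(N)\).
\end{definition}

If \(\rho(T)<1\), then the geometric series \(\sum_{k\geq0}T^k\) converges
to \((I-T)^{-1}\); see \cite[Section~5.6]{HornJohnson2013}. Taking
\(T=N/s\) shows that a nonsingular \(M\)-matrix satisfies
\begin{equation}\label{eq:series}
  M^{-1}=\sum_{k=0}^{\infty}s^{-k-1}N^k\geq0.
\end{equation}

\section{The inverse-nonnegativity characterization}\label{sec:main}

Two classical observations are combined in the first implication below.
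Inequality \eqref{eq:domination} is the elementary half of Gerlach's
description of the solutions of interval linear inequalities
\cite{Gerlach1981}, a counterpart of the Oettli--Prager theorem
\cite{OettliPrager1964}. The test of \(C^{-1}\geq0\) by the implication
\(Cx\geq0\Rightarrow x\geq0\) goes back to Collatz \cite{Collatz1952}.
Their application to Hladík's question appears to be new.

The relation between conditions (ii) and (iii) is known from interval
analysis \cite{Rohn1987} and from Varga's theory of regular splittings
\cite{Varga1962}, and the eigenvector estimate used for it is standard.
Identity \eqref{eq:M-inverse} occurs in
\cite[Section~2.7 of the arXiv version]{HladikEtAl2026}. Everything needed
from these sources is proved in place.

\begin{theorem}[{Sengar, Kumar, and Deepmala \cite[Theorem~4.1]{SKD2026}}]
  \label{thm:ave}
  For \(A\in\mathbb{R}^{n\times n}\), the four conditions below are
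  equivalent.
  \begin{enumerate}
    \item For each \(b\geq0\), the set of all solutions of \eqref{eq:ave}
    in \(\mathbb{R}^n\) consists of a single vector, which is nonnegative.
    \item \([A-I,A+I]\) is inverse nonnegative.
    \item \(R=(A+I)^{-1}\) exists, \(R\geq0\), and \(\rho(R)<\frac12\).
    \item \(R=(A+I)^{-1}\) exists, \(R\geq0\), and \(M=I-2R\) is a
    nonsingular \(M\)-matrix.
  \end{enumerate}
\end{theorem}

\begin{proof}
  The conditions are linked in a cycle.

  \step{i}{ii}
  Let \(C\in[A-I,A+I]\). Since \(|C-A|\leq I\), every
  \(x\in\mathbb{R}^n\) satisfies
  \begin{equation}\label{eq:domination}
    Cx=Ax+(C-A)x\leq Ax+|x|.
  \end{equation}
  If \(Cx\geq0\), then \(x\) solves \eqref{eq:ave} with the right-hand side
  \(b=Ax+|x|\geq0\), so \(x\geq0\) by (i). In particular, \(Cx=0\) forces
  both \(x\geq0\) and \(-x\geq0\), so \(C\) is nonsingular. Each column
  \(x\) of \(C^{-1}\) satisfies \(Cx\geq0\), and hence \(C^{-1}\geq0\).

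  \step{ii}{iii}
  Both \(R=(A+I)^{-1}\) and \((A-I)^{-1}\) exist and are nonnegative. Thus
  \(M=I-2R=R(A-I)\) has the inverse
  \begin{equation}\label{eq:M-inverse}
    M^{-1}=(A-I)^{-1}(A+I)=I+2(A-I)^{-1}\geq0.
  \end{equation}
  Suppose that \(Rv=\lambda v\) with \(v\in\mathbb{C}^n\) and
  \(|\lambda|\geq\frac12\). Then \(|v|\leq2|Rv|\leq2R|v|\), that is,
  \(M|v|\leq0\). Multiplying by \(M^{-1}\geq0\) gives \(v=0\). Hence
  \(\rho(R)<\frac12\).

  \step{iii}{iv}
  Take \(s=1\) and \(N=2R\) in Definition~\ref{def:mmatrix}.

  \step{iv}{i}
  Let \(b\geq0\). Because \(|x|=x+2x^-\), equation \eqref{eq:ave} is
  equivalent to
  \begin{equation}\label{eq:rewritten}
    x=Rb-2Rx^-.
  \end{equation}
  The vector \(Rb\) is nonnegative and is therefore a solution. If \(x\) is
  any solution, then \(2Rx^-\) is an upper bound for both \(-x\) and
  \(0\). Hence \(x^-\leq2Rx^-\), that is, \(Mx^-\leq0\). Since
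  \(M^{-1}\geq0\) by \eqref{eq:series}, we get \(x^-=0\), and
  \eqref{eq:rewritten} gives \(x=Rb\).
\end{proof}

\begin{corollary}\label{cor:sign}
  The conditions of Theorem~\ref{thm:ave} hold if and only if, for all
  \(x\in\mathbb{R}^n\),
  \begin{equation}\label{eq:sign}
    Ax+|x|\geq0\quad\Longrightarrow\quad x\geq0.
  \end{equation}
\end{corollary}

\begin{proof}
  Condition (i) implies \eqref{eq:sign}, and only \eqref{eq:sign} was used
  to derive (ii).
\end{proof}

\begin{remark}
  The equivalence of (i) and (ii) alone requires neither eigenvalues nor a
  series. Assume (ii) and let \(b\geq0\). Any solution of \eqref{eq:ave}
  satisfies \((A+D)x=b\) with
  \(D=\operatorname{diag}(\operatorname{sgn}x)\), so
  \(x=(A+D)^{-1}b\geq0\). On nonnegative vectors the AVE reads
  \((A+I)x=b\). Its solution set is thus the single nonnegative vector
  \((A+I)^{-1}b\).
\end{remark}

\section{Extension to the generalized equation}\label{sec:gave}

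For \(A,B\in\mathbb{R}^{n\times n}\) and \(b\in\mathbb{R}^n\), the
generalized absolute value equation is
\begin{equation}\label{eq:gave}
  Ax+B|x|=b.
\end{equation}
The case \(B\geq0\) was treated in \cite{SKD2026} by the complementarity
argument together with a unique solvability criterion of Wu and Shen
\cite{WuShen2021}. The proof in Section~\ref{sec:main} carries over without
an additional tool, and \(B\) may be singular.

\begin{theorem}[{Sengar, Kumar, and Deepmala \cite[Theorem~7.1]{SKD2026}}]
  \label{thm:gave}
  For \(A,B\in\mathbb{R}^{n\times n}\) with \(B\geq0\), the four conditions
  below are equivalent.
  \begin{enumerate}
    \item For each \(b\geq0\), the set of all solutions of \eqref{eq:gave}
    in \(\mathbb{R}^n\) consists of a single vector, which is nonnegative.
    \item \([A-B,A+B]\) is inverse nonnegative.
    \item \(R=(A+B)^{-1}\) exists, \(R\geq0\), and \(\rho(RB)<\frac12\).
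    \item \(R=(A+B)^{-1}\) exists, \(R\geq0\), and \(M=I-2RB\) is a
    nonsingular \(M\)-matrix.
  \end{enumerate}
\end{theorem}

\begin{proof}
  The same four steps apply.

  \step{i}{ii}
  Each \(C\in[A-B,A+B]\) satisfies \(|C-A|\leq B\), and so
  \(Cx\leq Ax+B|x|\). By (i), \(Cx\geq0\) implies \(x\geq0\). As before,
  \(C\) is nonsingular and \(C^{-1}\geq0\).

  \step{ii}{iii}
  Here \(R\geq0\), and \(M=I-2RB=R(A-B)\) has the inverse
  \(I+2(A-B)^{-1}B\geq0\). If \(RBv=\lambda v\) with
  \(|\lambda|\geq\frac12\), then \(|v|\leq2RB|v|\). Thus \(M|v|\leq0\),
  and \(v=0\).

  \step{iii}{iv}
  Take \(s=1\) and \(N=2RB\geq0\) in Definition~\ref{def:mmatrix}.

  \step{iv}{i}
  Equation \eqref{eq:gave} is equivalent to \(x=Rb-2RBx^-\). For
  \(b\geq0\), the nonnegative vector \(Rb\) is a solution. Any solution
  satisfies \(x^-\leq2RBx^-\), that is, \(Mx^-\leq0\). By
  \eqref{eq:series}, \(x^-=0\), and hence \(x=Rb\).
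\end{proof}

\begin{remark}
  As in Corollary~\ref{cor:sign}, condition (i) can be replaced by the
  requirement that \(Ax+B|x|\geq0\) imply \(x\geq0\).
\end{remark}

\section{Conclusion}\label{sec:conclusion}

Both inverse-nonnegativity theorems of \cite{SKD2026} have been proved in
full without complementarity theory, Kuttler's theorem, a general unique
solvability criterion, or the Perron--Frobenius theorem. The converse
proposed by Hladík holds because the map \(x\mapsto Ax+|x|\) lies above
every linear map in \([A-I,A+I]\), so that each of them inherits the sign
property \eqref{eq:sign}. The separate results of \cite{SKD2026} on
boundedness and connectedness have not been considered here.

\begin{thebibliography}{99}

\bibitem{BermanPlemmons1994}
Berman, A., Plemmons, R.J.:
\emph{Nonnegative Matrices in the Mathematical Sciences}.
SIAM, Philadelphia (1994).

\bibitem{Collatz1952}
Collatz, L.:
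Aufgaben monotoner Art.
\emph{Arch. Math.} \textbf{3}, 366--376 (1952).

\bibitem{Gerlach1981}
Gerlach, W.:
Zur Lösung linearer Ungleichungssysteme bei Störung der rechten Seite und
der Koeffizientenmatrix.
\emph{Math. Operationsforsch. Statist. Ser. Optim.} \textbf{12}, 41--43
(1981).

\bibitem{Hladik2023}
Hladík, M.:
Properties of the solution set of absolute value equations and the related
matrix classes.
\emph{SIAM J. Matrix Anal. Appl.} \textbf{44}, 175--195 (2023).

\bibitem{HladikEtAl2026}
Hladík, M., Moosaei, H., Hashemi, F., Ketabchi, S., Pardalos, P.M.:
An overview of absolute value equations: From theory to solution methods
and challenges.
\emph{Comput. Optim. Appl.} \textbf{93}, 435--488 (2026).
arXiv:2404.06319.

\bibitem{HornJohnson2013}
Horn, R.A., Johnson, C.R.:
\emph{Matrix Analysis}, 2nd edn.
Cambridge University Press, Cambridge (2013).

\bibitem{Karamardian1976}
Karamardian, S.:
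An existence theorem for the complementarity problem.
\emph{J. Optim. Theory Appl.} \textbf{19}, 227--232 (1976).

\bibitem{Kuttler1971}
Kuttler, J.R.:
A fourth-order finite-difference approximation for the fixed membrane
eigenproblem.
\emph{Math. Comp.} \textbf{25}, 237--256 (1971).

\bibitem{MangasarianMeyer2006}
Mangasarian, O.L., Meyer, R.R.:
Absolute value equations.
\emph{Linear Algebra Appl.} \textbf{419}, 359--367 (2006).

\bibitem{OettliPrager1964}
Oettli, W., Prager, W.:
Compatibility of approximate solution of linear equations with given error
bounds for coefficients and right-hand sides.
\emph{Numer. Math.} \textbf{6}, 405--409 (1964).

\bibitem{Rohn1987}
Rohn, J.:
Inverse-positive interval matrices.
\emph{Z. Angew. Math. Mech.} \textbf{67}, T492--T493 (1987).

\bibitem{SKD2026}
Sengar, A.K.S., Kumar, B., Deepmala:
Solution-set properties of absolute value equations: Inverse nonnegativity,
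boundedness, and connectedness.
arXiv:2611.22598 (2026).

\bibitem{Varga1962}
Varga, R.S.:
\emph{Matrix Iterative Analysis}.
Prentice-Hall, Englewood Cliffs (1962).

\bibitem{WuLi2018}
Wu, S.-L., Li, C.-X.:
The unique solution of the absolute value equations.
\emph{Appl. Math. Lett.} \textbf{76}, 195--200 (2018).

\bibitem{WuShen2021}
Wu, S.-L., Shen, S.-Q.:
On the unique solution of the generalized absolute value equation.
\emph{Optim. Lett.} \textbf{15}, 2017--2024 (2021).

\bibitem{YadavDubey2026}
Yadav, S., Dubey, D.:
More on the properties of solution set of absolute value equations.
\emph{Optim. Lett.} (2026).
\url{https://doi.org/10.1007/s11590-026-02341-6}

\end{thebibliography}

\end{document}
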